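\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\ox{\bar x}
\def\hp{\widehat\partial}
\def\dom{\mathop{\rm dom}}
\def\inte{\mathop{\rm int}}
\def\h{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{EXACT FORMULAS AND CHARACTERIZATIONS OF EQUALITY FOR LIMITING SUBDIFFERENTIALS OF INFIMAL CONVOLUTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} Nam and Cuong proved that $\partial(f\oplus\ph)(\ox)=\partial f(\ox)\cap[-\partial\ph(0)]$ for a continuous coercive sublinear $\ph$ and a function $f$ with a small Lipschitz constant on its domain, provided that the space is finite dimensional or $f$ is lower regular. In Asplund spaces we compute the left side exactly, for every lower semicontinuous $f$ and every continuous coercive subadditive $\ph$, at each point where the convolution is well-posed and agrees with $f$. In arbitrary Banach spaces we replace the conditions for the above equality by necessary and sufficient ones. For instance, it holds for the minimal time function to every closed target if and only if the dynamics is a limited set. Positive homogeneity of $\ph$ can be dropped in finite dimensions, and in the lower regular case it can be dropped exactly in Grothendieck spaces.}

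\medskip
\noindent{\bf Key words.} infimal convolution, limiting subdifferential, minimal time function, well-posedness, limited set, Grothendieck space.\\[1ex]
{\bf Mathematics Subject Classification:} 49J52, 49J53, 46B20

\section{Introduction}

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$. We write $\B(x;r)$ for closed balls and $\B$, $\B^*$ for the closed unit balls of $X$, $X^*$. By a \emph{kernel} we mean a lower semicontinuous function $\ph:X\to[0,\infty]$ with $\ph(0)=0$ that is \emph{coercive} with some constant $m>0$, i.e., $\ph\ge m\|\cdot\|$. For a kernel $\ph$ and a proper lower semicontinuous function $f:X\to(-\infty,\infty]$, we study the \emph{infimal convolution}
\[
T(x):=(f\oplus\ph)(x):=\inf\{f(w)+\ph(w-x)\mid w\in X\},
\]
which is assumed never to equal $-\infty$. This notation and these assumptions remain in force in all sections.

The basic example is obtained from the indicator function $f=\delta_\Omega$ of a closed set $\Omega$ and the gauge $\rho_F(u):=\inf\{t\ge0\mid u\in tF\}$ of a closed bounded convex set $F\ni0$. Then $\delta_\Omega\oplus\rho_F$ is the \emph{minimal time function} $T_F(\cdot;\Omega)$, and $F=\B$ gives the \emph{distance function}. For a general $f$ and $\ph=m\|\cdot\|$, one gets the greatest $m$-Lipschitz minorant of $f$.

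Our starting point is a theorem of Nam and Cuong \cite[Theorem 5.5]{NC} on the equality
\begin{equation}\label{E}
\partial T(\ox)=\partial f(\ox)\cap[-\partial\ph(0)]
\end{equation}
between limiting subdifferentials at $\ox\in\dom f$. They assume that $\ph$ is subadditive and continuous at $0$, and that $f$ is Lipschitz on $\dom f$ with a constant $\ell<m$. They prove the inclusion ``$\subset$'', and they obtain equality when $\ph$ is also positively homogeneous and either $\dim X<\infty$ or $f$ is lower regular at $\ox$.

Earlier results concern minimal time functions \cite{MN}, perturbed distance functions \cite{MLY}, and Fr\'echet subgradients of $T$ \cite{Nam}. For dynamics with a single direction, the equality holds in any dimension \cite{NZ}. Ivanov and Thibault \cite{IT2,IT1,IT3} later studied convolutions of gauges with lower semicontinuous functions, including well-posedness, expressions for limiting subgradients, criteria for lower regularity, and examples on the sharpness of the assumptions. Hantoute and Zakaryan \cite{HZ} treated more general convolutions at points where the infimum is attained or well-posed.

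We improve the theorem of Nam and Cuong in two ways. First, let $K:=-\hp\ph(0)$, and let $W$ be the set of points $x$ such that $T(x)=f(x)<\infty$ and all minimizing sequences for $T(x)$ converge to $x$. Theorem \ref{main} states that, if $X$ is Asplund and $\ph$ is subadditive and continuous at $0$, then
\begin{equation}\label{F}
\partial T(\ox)=\Limsup_{x\to\ox,\ x\in W}\big[\hp f(x)\cap\inte K\big]\quad\mbox{for every }\ox\in W.
\end{equation}
This requires no Lipschitz condition, no positive homogeneity, no restriction on the dimension, and no regularity of $f$. It applies in situations where \eqref{E} is false, even in the plane.

Second, in arbitrary Banach spaces and under the Lipschitz hypothesis of \cite{NC}, we find the exact form of each of the three additional assumptions used there for \eqref{E}.
\begin{itemize}
\item For a fixed subadditive or lower regular kernel, \eqref{E} holds for all $f$ if and only if the gauge of $K$ tends to zero along weak$^*$ null sequences (Theorem \ref{kernel}). For minimal time functions on separable or Asplund spaces, this says that $F$ is compact.
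\item For a fixed $f$, Theorem \ref{function} characterizes the validity of \eqref{E} for all lower regular kernels. For $f=\delta_\Omega$, the condition is that every limiting normal be a norm limit of approximate normals.
\item Positive homogeneity is superfluous if $\dim X<\infty$. For lower regular $f$, it is superfluous if and only if $X$ is a Grothendieck space (Theorem \ref{groth}), and so in particular in reflexive spaces.
\end{itemize}

To our knowledge, formula \eqref{F} and these three characterizations are new. Weak$^*$ sequential continuity of the support function of $F$ was used before as a sufficient condition, at points outside the target, in \cite[Theorem 6.5]{MN} and \cite[Theorem 5.4]{NC2}. Norm limits of normals were considered in \cite{GMN}. We claim no novelty for the upper estimate in \eqref{E}, or for the mere possibility of a strict inclusion. The full texts of \cite{HZ,IT2,IT1,IT3} were not available to us for a detailed comparison, and the auxiliary Proposition \ref{wp} and Theorem \ref{banach} may overlap with them.

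Section 2 fixes the tools, and Section 3 contains elementary facts on kernels and well-posedness. Section 4 relates Fr\'echet subgradients of $T$ to those of $f$; its main result is the approximation theorem behind \eqref{F}. The exact formulas are proved in Section 5 and the characterizations in Section 6.

\section{Preliminaries}

Our terminology is that of \cite{M}. For $g:X\to(-\infty,\infty]$, $x\in\dom g$ and $\ve\ge0$, put
\[
\hp_\ve g(x):=\Big\{x^*\in X^*\;\Big|\;\liminf_{z\to x}\frac{g(z)-g(x)-\la x^*,z-x\ra}{\|z-x\|}\ge-\ve\Big\},
\qquad \hp g(x):=\hp_0g(x).
\]
The \emph{limiting subdifferential} $\partial g(\ox)$ consists of all $x^*$ for which there are sequences with
\begin{equation}\label{lim}
x_k\to\ox,\quad g(x_k)\to g(\ox),\quad \ve_k\to0,\quad x_k^*\in\hp_{\ve_k}g(x_k),\quad x_k^*\xrightarrow{w^*}x^*.
\end{equation}
The sequence $\{x_k^*\}$ is then bounded. We need two subsets of $\partial g(\ox)$:
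\begin{itemize}
\item $\partial^sg(\ox)$ is obtained by requiring in \eqref{lim} that $\|x_k^*-x^*\|\to0$;
\item for $C\subset X^*$, $\partial_Cg(\ox)$ is obtained by requiring in \eqref{lim} that all $x_k^*$ lie in $C$.
\end{itemize}
Since $\hp_\ve g(x)+\eta\B^*\subset\hp_{\ve+\eta}g(x)$, one has
\begin{equation}\label{strong}
\partial^sg(\ox)\cap C\subset\partial_Cg(\ox).
\end{equation}
The function $g$ is \emph{lower regular} at $\ox$ if $\partial g(\ox)=\hp g(\ox)$; convex functions have this property. The \emph{limiting normal cone} is $N(\ox;\Omega):=\partial\delta_\Omega(\ox)$. The right side of \eqref{F} denotes the set of weak$^*$ limits of sequences $x_k^*\in\hp f(x_k)\cap\inte K$ with $x_k\in W$ and $x_k\to\ox$. Interiors are taken in the norm topology.

A Banach space is \emph{Asplund} if its separable subspaces have separable duals. We use two variational results.

\begin{Proposition}[Ekeland \cite{Ek}]
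Let $\Phi$ be proper, lower semicontinuous and bounded below on a complete metric space $(E,d)$. For $a\in\dom\Phi$ and $\eta>0$, there is $b\in E$ that minimizes $\Phi+\eta d(\cdot,b)$ and satisfies $\Phi(b)+\eta d(a,b)\le\Phi(a)$. In particular, $d(a,b)\le\sigma$ if $\Phi(a)\le\inf\Phi+\eta\sigma$.
\end{Proposition}

\begin{Proposition}[Fabian \cite{Fa}]\label{fuzzy}
Let $X$ be Asplund, let $g$ be lower semicontinuous, and let $q$ be Lipschitz with constant $\kappa$. If $a\in\dom g$ is a local minimizer of $g+q$, then for every $\eta>0$ there are $b\in\B(a;\eta)$ and $b^*\in\hp g(b)$ with $\|b^*\|\le\kappa+\eta$.
\end{Proposition}

The latter is a special case of the fuzzy sum rule \cite[Theorem 2.33]{M}.

We also need some classical facts on Banach spaces; see \cite{BD,Di}. A bounded set $F\subset X$ is \emph{limited} if every weak$^*$ null sequence in $X^*$ tends to zero uniformly on $F$. Compact sets are limited. Closed limited sets are compact when $\B^*$ is weak$^*$ sequentially compact, which is the case for separable and for Asplund spaces. The unit ball of $c_0$ is a noncompact limited subset of $\ell^\infty$. By the Josefson--Nissenzweig theorem, $\B$ is limited in $X$ only if $\dim X<\infty$. Finally, $X$ is a \emph{Grothendieck space} if weak$^*$ null sequences in $X^*$ are weakly null. Reflexive spaces and $\ell^\infty$ are Grothendieck, and separable Grothendieck spaces are reflexive.

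\section{General Properties of Kernels and Well-Posed Points}

We begin by describing the gauge of $K=-\hp\ph(0)$. With the convention $t/\infty=0$, set
\[
p(x^*):=\limsup_{u\to0,\ u\ne0}\frac{\max\{\la-x^*,u\ra,0\}}{\ph(u)}.
\]
This function is sublinear and $0\le p\le\|\cdot\|/m$, so it is norm continuous.

\begin{Proposition}\label{gauge}
The following hold.\\[1ex]
{\rm\bf(i)} If $-x^*\in\hp_\ve\ph(0)$, then $p(x^*)\le1+\ve/m$. For subadditive $\ph$, the same is true if $-x^*\in\hp_\ve\ph(u)$ for some $u\in\dom\ph$.\\
{\rm\bf(ii)} $K=\{p\le1\}$ and $\inte K=\{p<1\}$. In particular, $m\B^*\subset K$.\\
{\rm\bf(iii)} If $p(x^*)<1$, there are $c,r>0$ such that $\ph(u)+\la x^*,u\ra\ge c\|u\|$ for $\|u\|\le r$.
\end{Proposition}
{\bf Proof.} If $-x^*\in\hp_\ve\ph(0)$ and $\ve'>\ve$, then for small $v$
\[
\la-x^*,v\ra\le\ph(v)+\ve'\|v\|\le(1+\ve'/m)\ph(v).
\]
For subadditive $\ph$, the inequality $\ph(u+v)-\ph(u)\le\ph(v)$ gives $\hp_\ve\ph(u)\subset\hp_\ve\ph(0)$. This proves (i) and the inclusion $K\subset\{p\le1\}$.

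If $p(x^*)<\theta$, then $\la-x^*,u\ra\le\theta\ph(u)$ for small $u$. For $\theta>1$ this yields
\[
\ph(u)\ge\la-x^*,u\ra-(1-\theta^{-1})\|x^*\|\|u\|,
\]
and letting $\theta\downarrow1$ shows that $\{p\le1\}\subset K$. The formula for $\inte K$ follows from the continuity and homogeneity of $p$. For $\theta<1$ we get (iii) with $c=(1-\theta)m$. \h

The set $W$ from the introduction consists of all $x\in\dom f$ such that
\[
\inf\{f(w)+\ph(w-x)\mid\|w-x\|\ge\rho\}>f(x)\quad\mbox{for every }\rho>0.
\]
When $\ph$ is subadditive and continuous at $0$, the number $\omega(t):=\sup\{\ph(u)\mid\|u\|\le t\}$ is finite for all $t\ge0$ and tends to $0$ with $t$. In this case
\begin{equation}\label{mod}
|\ph(u)-\ph(v)|\le\omega(\|u-v\|)\quad\mbox{and}\quad T(x)\le T(y)+\ph(y-x),
\end{equation}
so $T$ is finite and continuous.

\begin{Proposition}\label{wp}
Let $\ph$ be subadditive and continuous at $0$, and let $\ox\in W$.\\[1ex]
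{\rm\bf(i)} For each $\rho>0$ there are $\gamma>0$ and a neighborhood $V$ of $\ox$ such that
\[
f(w)+\ph(w-x)\ge T(x)+\gamma\quad\mbox{whenever }x\in V\mbox{ and }\|w-\ox\|\ge\rho.
\]
{\rm\bf(ii)} $\hp f(\ox)\cap\inte K\subset\hp T(\ox)$.
\end{Proposition}
{\bf Proof.} For some $\gamma>0$, the inequality in (i) holds at $x=\ox$ with $3\gamma$ in place of $\gamma$. By \eqref{mod}, it holds with $\gamma$ whenever $\omega(\|x-\ox\|)\le\gamma$.

Let $x^*\in\hp f(\ox)\cap\inte K$, and take $c,r$ from Proposition \ref{gauge}(iii). Given $\eta\in(0,c)$, choose $\rho\in(0,r/2)$ such that $f(w)\ge f(\ox)+\la x^*,w-\ox\ra-\eta\|w-\ox\|$ on $\B(\ox;\rho)$. For $x,w\in\B(\ox;\rho)$ we obtain
\begin{align*}
f(w)+\ph(w-x)&\ge f(\ox)+\la x^*,x-\ox\ra+c\|w-x\|-\eta\|w-\ox\|\\
&\ge T(\ox)+\la x^*,x-\ox\ra-\eta\|x-\ox\|.
\end{align*}
By (i), the infimum of the left side over $w\in\B(\ox;\rho)$ is $T(x)$ when $x$ is near $\ox$. This proves (ii). \h

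In general Banach spaces we use a local substitute for the Lipschitz hypothesis of \cite{NC}.

\begin{Definition}{\rm
\emph{Condition} (L) holds at $\ox\in\dom f$ if there are $c,\rho>0$ and $L\ge0$ such that, whenever $\|x-\ox\|\le\rho$ and $|f(x)-f(\ox)|\le\rho$,
\begin{equation}\label{L}
f(w)+\ph(w-y)\ge f(x)+c\|w-y\|-L\|y-x\|\quad\mbox{for all }w,y\in X.
\end{equation}}
\end{Definition}

Taking $y=x$ shows that these points $x$ lie in $W$, so that $T(x)=f(x)$. If $f$ is Lipschitz on $\dom f$ with a constant $\ell<m$, then (L) holds at every point of $\dom f$, with $c=m-\ell$ and $L=\ell$. In particular, (L) holds for every kernel when $f$ is the indicator function of a closed set.

\section{Fr\'echet Subgradients of Infimal Convolutions}

The first two lemmas are valid in every Banach space. The first is a simultaneous version of \cite[Lemmas 5.3 and 5.4]{NC}, and the second adapts \cite[Theorem 2.3]{Nam}.

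\begin{Lemma}\label{upper}
Let $x\in\dom T$, $x^*\in\hp_\ve T(x)$ and $\eta>0$. Then there are $w,u\in X$ with
\begin{gather*}
\|w-u-x\|\le\eta,\qquad f(w)+\ph(u)\le T(x)+\eta,\\
x^*\in\hp_{\ve+\eta}f(w),\qquad-x^*\in\hp_{\ve+\eta}\ph(u).
\end{gather*}
\end{Lemma}
{\bf Proof.} Since $f(w)+\ph(u)\ge T(w-u)$, there is $r>0$ such that
\[
\Phi(w,u):=f(w)+\ph(u)-\la x^*,w-u-x\ra+(\ve+\eta/2)\|w-u-x\|\ge T(x)
\]
on the closed set $E:=\{(w,u)\mid\|w-u-x\|\le r\}$. Give $X\times X$ the sum norm. Fix $0<\sigma<\min\{r,\eta\}$ with $(\eta/2+\|x^*\|)\sigma\le\eta$, and choose $w_0$ with $\Phi(w_0,w_0-x)\le T(x)+\eta\sigma/2$.

Ekeland's principle gives $(w,u)\in E$ within distance $\sigma$ of $(w_0,w_0-x)$ that minimizes $\Phi+(\eta/2)\|\cdot-(w,u)\|$ on $E$ and satisfies $\Phi(w,u)\le T(x)+\eta\sigma/2$. Thus $\|w-u-x\|\le\sigma$, and the two inequalities follow. The point $(w,u)$ is interior to $E$, so varying each coordinate separately gives the two inclusions. \h

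\begin{Lemma}\label{lower}
Suppose that $x\in\dom f$ satisfies \eqref{L} and that $x^*\in\hp_\ve f(x)\cap K$. Then $x^*\in\hp_{(A+1)\ve}T(x)$, where $A:=(L+\|x^*\|)/c$.
\end{Lemma}
{\bf Proof.} Given $\eta>0$, choose $r>0$ such that, for $\|v\|\le r$,
\[
f(x+v)\ge f(x)+\la x^*,v\ra-(\ve+\eta)\|v\|,\qquad\ph(v)\ge-\la x^*,v\ra-\eta\|v\|.
\]
Let $(A+1)\|y-x\|\le r$. If $\|w-y\|\le A\|y-x\|$, we apply these inequalities to $v=w-x$ and $v=w-y$, respectively, and obtain
\[
f(w)+\ph(w-y)\ge f(x)+\la x^*,y-x\ra-\big[(A+1)(\ve+\eta)+A\eta\big]\|y-x\|.
\]
For all other $w$, the left side is at least $f(x)+\|x^*\|\|y-x\|$ by \eqref{L}, so the same estimate holds. It remains to take the infimum over $w$ and to use $T(x)=f(x)$. \h

Without (L), the point supplied by Lemma \ref{upper} is not known to belong to $W$. To control this we need a Fr\'echet subgradient together with a lower bound on a ball of prescribed radius. The next lemma provides both. Its segment argument is the familiar one showing that Fr\'echet subgradients of a distance function have norm one outside the set; cf.\ \cite{BT}.

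\begin{Lemma}\label{var}
Let $X$ be Asplund, let $g$ be lower semicontinuous, and let $a\in\dom g$, $a^*\in X^*$, $\tau\ge0$, $\beta>0$ and $0<\sigma<r$. Suppose that
\[
g(z)\ge g(a)+\la a^*,z-a\ra-\tau\|z-a\|-\beta\sigma/2\quad\mbox{for all }z\in\B(a;r).
\]
Then there are $b\in\B(a;\sigma)\cap\dom g$ and $b^*\in\hp g(b)$ such that $\|b^*-a^*\|\le\tau+2\beta$ and
\[
g(z)\ge g(b)+\la a^*,z-b\ra-(\tau+3\beta)\|z-b\|\quad\mbox{for all }z\in\B(a;r).
\]
\end{Lemma}
{\bf Proof.} Subtracting $a^*$ from $g$, we may suppose that $a^*=0$. Put $\kappa:=\tau+3\beta$ and
\[
G(z):=\inf\{g(w)+\kappa\|w-z\|\mid w\in\B(a;r)\}.
\]
Then $G\le g$ on $\B(a;r)$, and the hypothesis gives
\[
G(z)+\tau\|z-a\|\ge g(a)-\beta\sigma/2\ge G(a)-\beta\sigma/2\quad\mbox{for all }z\in X.
\]
In particular, $G$ is finite and $\kappa$-Lipschitz. By Ekeland's principle, some $a'\in\B(a;\sigma/2)$ minimizes $G+\tau\|\cdot-a\|+\beta\|\cdot-a'\|$. Proposition \ref{fuzzy} then gives $b\in\B(a;\sigma)$ and $b^*\in\hp G(b)$ with $\|b^*\|\le\tau+2\beta$.

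Choose $s>0$ such that $G(z)\ge G(b)-(\kappa-\beta/2)\|z-b\|$ on $\B(b;s)$. For $w\in\B(a;r)$, let $z$ be the point of the segment $[b,w]$ with $\|z-b\|=\min\{s,\|w-b\|\}$. Then
\[
g(w)+\kappa\|w-b\|\ge G(z)+\kappa\|z-b\|\ge G(b)+\frac\beta2\min\{s,\|w-b\|\}.
\]
Hence minimizing sequences for $G(b)$ converge to $b$, and lower semicontinuity gives $G(b)=g(b)$. Since $G\le g$ on $\B(a;r)$, which is a neighborhood of $b$, we get $b^*\in\hp g(b)$. On the same ball, $g(z)\ge G(z)\ge g(b)-\kappa\|z-b\|$. \h

We can now approximate any subgradient of $T$ by subgradients of $f$ that are taken at points of $W$ and lie in the interior of $K$.

\begin{Theorem}\label{dense}
Let $X$ be Asplund, let $\ph$ be subadditive and continuous at $0$, and let $f$ be bounded below. For any $x\in X$, $x^*\in\hp_\ve T(x)$ and $\eta>0$, there are $w\in W$ and $w^*\in\hp f(w)\cap\inte K$ such that
\[
\|w^*-x^*\|\le\ve+\eta\quad\mbox{and}\quad f(w)+\ph(w-x)\le T(x)+\eta.
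\]
\end{Theorem}
{\bf Proof.} Adding a constant, we may suppose that $f\ge0$. For $\lambda\in(0,1)$, the function $T_\lambda:=f\oplus(\lambda\ph)$ is then continuous and satisfies $\lambda T\le T_\lambda\le T$.

\emph{Step 1: passing to a smaller kernel.} Choose $r_0>0$ such that
\[
T(z)\ge T(x)+\la x^*,z-x\ra-(\ve+\eta/6)\|z-x\|\quad\mbox{on }\B(x;r_0).
\]
Let $M<\infty$ be the supremum of $T$ on this ball. Fix $\sigma_0\in(0,r_0)$ with $\omega(\sigma_0)\le\eta/8$, and then $\lambda\in(0,1)$ with
\[
(1-\lambda)M\le\eta\sigma_0/12\quad\mbox{and}\quad(\lambda^{-1}-1)M\le\eta/4.
\]
On the ball we have $T-\eta\sigma_0/12\le T_\lambda\le T$. So Lemma \ref{var} applies to $T_\lambda$ at $(x,x^*)$ with $\tau=\ve+\eta/6$, $\beta=\eta/6$ and radii $\sigma_0<r_0$. It gives
\[
y\in\B(x;\sigma_0),\qquad y^*\in\hp T_\lambda(y),\qquad\|y^*-x^*\|\le\ve+\eta/2.
\]
Since $T_\lambda(y-u)\le T_\lambda(y)+\lambda\ph(u)$ for all $u$, we have $y^*\in\lambda K$, i.e., $p(y^*)\le\lambda$. Moreover,
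\begin{equation}\label{value}
\lambda^{-1}T_\lambda(y)+\ph(y-x)\le T(y)+\eta/4+\eta/8\le T(x)+\eta/2.
\end{equation}

\emph{Step 2: choosing $w$ and $w^*$.} By Proposition \ref{gauge}(iii), there are $c,r_1>0$ with
\begin{equation}\label{margin}
\ph(u)+\la y^*,u\ra\ge c\|u\|\quad\mbox{for }\|u\|\le r_1.
\end{equation}
Now fix $\tau>0$ with $4\tau<\min\{c,(1-\lambda)m,\eta/2\}$, and choose $r\in(0,r_1/2)$ such that
\[
T_\lambda(y+v)\ge T_\lambda(y)+\la y^*,v\ra-\tau\|v\|\quad\mbox{for }\|v\|\le r.
\]
Let $\sigma\in(0,r)$ be a number to be specified last, and choose $a$ with
\[
f(a)+\lambda\ph(a-y)\le T_\lambda(y)+\tau\sigma/2.
\]
For every $v\in X$, the definition of $T_\lambda$ and subadditivity give
\begin{align*}
T_\lambda(y+v)&\le f(a+v)+\lambda\ph(a-y),\\
T_\lambda(y)&\le f(a+v)+\lambda\ph(v)+\lambda\ph(a-y).
\end{align*}
Consequently,
\begin{align}
f(a+v)&\ge f(a)+\la y^*,v\ra-\tau\|v\|-\tau\sigma/2&&\mbox{for }\|v\|\le r,\label{near}\\
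f(a+v)+\lambda\ph(v)&\ge f(a)-\tau\sigma/2&&\mbox{for }v\in X.\label{far}
\end{align}
By \eqref{near} and Lemma \ref{var} with $\beta=\tau$, there are $w\in\B(a;\sigma)$ and $w^*\in\hp f(w)$ such that $\|w^*-y^*\|\le3\tau$ and
\begin{equation}\label{support}
f(z)\ge f(w)+\la y^*,z-w\ra-4\tau\|z-w\|\quad\mbox{on }\B(a;r).
\end{equation}
Thus $\|w^*-x^*\|\le\ve+\eta$ and $p(w^*)\le\lambda+3\tau/m<1$. Taking $z=a$ in \eqref{support} gives $f(w)\le f(a)+C\sigma$, where $C:=\|y^*\|+4\tau$.

\emph{Step 3: well-posedness at $w$.} If $z\in\B(a;r)$, then $\|z-w\|\le r_1$, so \eqref{margin} and \eqref{support} imply
\[
f(z)+\ph(z-w)\ge f(w)+(c-4\tau)\|z-w\|.
\]
If $z\notin\B(a;r)$, then \eqref{far} and coercivity imply
\begin{align*}
f(z)+\ph(z-w)&\ge f(z)+\ph(z-a)-\omega(\sigma)\\
&\ge f(w)+(1-\lambda)mr-(C+\tau)\sigma-\omega(\sigma).
\end{align*}
Finally, $f(a)\ge0$, the choice of $a$, and \eqref{value} give
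\begin{align*}
f(w)+\ph(w-x)&\le f(a)+\ph(a-y)+\ph(y-x)+C\sigma+\omega(\sigma)\\
&\le T(x)+\eta/2+(C+\tau/\lambda)\sigma+\omega(\sigma).
\end{align*}
The numbers $\lambda,r,\tau,C$ do not depend on $\sigma$. For small $\sigma$, the first two estimates of this step therefore show that $w\in W$, and the last one gives $f(w)+\ph(w-x)\le T(x)+\eta$. \h

\section{Exact Formulas for Limiting Subdifferentials}

We are ready to prove formula \eqref{F}. Recall that $f$ is only proper and lower semicontinuous.

\begin{Theorem}\label{main}
Let $X$ be Asplund, let $\ph$ be subadditive and continuous at $0$, and let $\ox\in W$. Then
\[
\partial(f\oplus\ph)(\ox)=\Limsup_{x\to\ox,\ x\in W}\Big[\hp f(x)\cap\inte\big(-\hp\ph(0)\big)\Big].
\]
\end{Theorem}
{\bf Proof.} The inclusion ``$\supset$'' follows from Proposition \ref{wp}(ii), applied at the points of $W$, and the continuity of $T$.

For the converse, choose $\rho>0$ such that $f$ is bounded below on $\B(\ox;\rho)$. By Proposition \ref{wp}(i), for $x$ near $\ox$ every minimizing sequence for $T(x)$ eventually lies in this ball. Replacing $f$ by $f+\delta_{\B(\ox;\rho)}$ therefore changes none of $T$, $W$, $\hp f$ near $\ox$. So we may suppose that $f$ is bounded below.

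Let $x^*\in\partial T(\ox)$, and take $x_k,\ve_k,x_k^*$ as in \eqref{lim} for $g=T$. Theorem \ref{dense} gives $w_k\in W$ and $w_k^*\in\hp f(w_k)\cap\inte K$ with
\[
\|w_k^*-x_k^*\|\le\ve_k+1/k,\qquad f(w_k)+\ph(w_k-x_k)\le T(x_k)+1/k.
\]
The first inequality shows that $w_k^*\xrightarrow{w^*}x^*$. The second, together with Proposition \ref{wp}(i), shows that $w_k\to\ox$. \h

The following examples explain the form of the theorem.

\begin{Example}{\rm
{\bf(a)} \emph{The restriction $x\in W$ is needed.} Let $\ph$ be the Euclidean norm of $\R^2$. Put $f=0$ on $\R\times\{0\}$, $f(t,t^2)=t/2$ for $0<t\le1/2$, and $f=\infty$ elsewhere. Since $t/2\ge t^2$, we have $T(x)=|x_2|$ and $W=\R\times\{0\}$. The vector $(1/2,0)$ lies in $\hp f(t,t^2)\cap\inte K$ for these $t$, but not in $\partial T(0)=\{0\}\times[-1,1]$. In particular, \eqref{E} fails at $0$.

{\bf(b)} \emph{The interior is needed.} Let $\ph(u)=|u_1|+|u_2|$, so that $K=[-1,1]^2$. For $|t|\le1/2$ put $\gamma(t):=(t,-t|t|)$ and $f(\gamma(t)):=t+t|t|-t^3$, and let $f=\infty$ elsewhere. For $s<t$,
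\[
0<f(\gamma(t))-f(\gamma(s))=\ph(\gamma(t)-\gamma(s))-(t^3-s^3),
\]
so $W=\dom f$ by compactness. For $|t|<1/2$, the set $\hp f(\gamma(t))$ is the line of all $(\alpha,\beta)$ with
\[
(1-\alpha)+2|t|(1+\beta)=3t^2.
\]
It meets $\inte K$ exactly when $t\ne0$, and on the intersection $1-\alpha<3t^2$ and $1+\beta<3|t|/2$. Theorem \ref{main} gives $\partial T(0)=\{(1,-1)\}$, whereas $\hp f(0)\cap K=\{1\}\times[-1,1]$.

{\bf(c)} \emph{The equality $T(\ox)=f(\ox)$ cannot replace $\ox\in W$.} On $\R$, let $\ph=|\cdot|$, $f(-1)=-1$, $f=0$ on $[0,\infty)$, and $f=\infty$ elsewhere. Then $T(x)=\min\{x,0\}$ near $0$, and $1\in\partial T(0)\setminus\partial f(0)$.

{\bf(d)} \emph{The theorem fails in every non-Asplund space.} Such a space has an equivalent norm $\nu$ that is nowhere Fr\'echet differentiable \cite[Theorem I.5.3]{DGZ}. Take $a^*\ne0$, $f(x):=-|\la a^*,x\ra|-\nu(x)^2+\delta_{\B}(x)$, and $\ph:=m\|\cdot\|$ with $m$ large. Then $0\in W$ and $T=f$ on $\B$. A Fr\'echet subgradient of $f$ at $x\in\inte\B$ would force both convex functions $|\la a^*,\cdot\ra|$ and $\nu^2$ to be Fr\'echet differentiable at $x$, which is impossible. So the right side of \eqref{F} is empty at $\ox=0$. However, if $x_k\to0$ and $\la a^*,x_k\ra<0$, then $a^*\in\hp_{\ve_k}T(x_k)$ for large $k$, with $\ve_k=O(\|x_k\|)$. Hence $a^*\in\partial T(0)$.}
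\end{Example}

Under (L) there is an exact formula in every Banach space, and the kernel need not be continuous or finite.

\begin{Theorem}\label{banach}
If {\rm(L)} holds at $\ox$, then
\begin{equation}\label{sandwich}
\partial_Kf(\ox)\subset\partial T(\ox)\subset\partial f(\ox)\cap[-\partial\ph(0)].
\end{equation}
If, moreover, $\ph$ is subadditive, then $\partial T(\ox)=\partial_Kf(\ox)$.
\end{Theorem}
{\bf Proof.} Take sequences as in \eqref{lim} for $g=f$, with $x_k^*\in K$. For large $k$ the point $x_k$ satisfies \eqref{L}, so $T(x_k)=f(x_k)\to T(\ox)$. Since $\{x_k^*\}$ is bounded, Lemma \ref{lower} gives $x^*\in\partial T(\ox)$.

Next take sequences as in \eqref{lim} for $g=T$. Let $w_k,u_k$ be given by Lemma \ref{upper} with $\eta=1/k$. Then $y_k:=w_k-u_k\to\ox$, and \eqref{L} yields
\[
f(\ox)+c\|u_k\|-L\|y_k-\ox\|\le f(w_k)+\ph(u_k)\le T(x_k)+1/k\to f(\ox).
\]
Thus $u_k\to0$ and $w_k\to\ox$. Since $f$ is lower semicontinuous and $\ph\ge0$, we also get $f(w_k)\to f(\ox)$ and $\ph(u_k)\to0$. The two inclusions of Lemma \ref{upper} now show that $x^*\in\partial f(\ox)\cap[-\partial\ph(0)]$.

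If $\ph$ is subadditive, Proposition \ref{gauge}(i) gives $\limsup p(x_k^*)\le1$. Hence
\begin{equation}\label{rescale}
y_k^*:=\frac{x_k^*}{\max\{1,p(x_k^*)\}}\in K\quad\mbox{and}\quad\|y_k^*-x_k^*\|\to0.
\end{equation}
So $y_k^*\in\hp_{\ve_k'}f(w_k)$ with $\ve_k'\to0$, and $x^*\in\partial_Kf(\ox)$. \h

\begin{Corollary}\label{suff}
Equality \eqref{E} holds if {\rm(L)} holds at $\ox$, $\ph$ is lower regular at $0$, and $\partial f(\ox)=\partial^sf(\ox)$.
\end{Corollary}
{\bf Proof.} The right side of \eqref{E} is $\partial^sf(\ox)\cap K$. Apply \eqref{strong} and \eqref{sandwich}. \h

Sublinear kernels are lower regular, and $\partial f(\ox)=\partial^sf(\ox)$ whenever $\dim X<\infty$ or $f$ is lower regular at $\ox$. Thus Theorem \ref{banach} and Corollary \ref{suff} contain all of \cite[Theorem 5.5]{NC}.

\section{Characterizations for Equality}

We now determine when \eqref{E} holds, fixing in turn the kernel, the function and the space.

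\begin{Definition}{\rm
A kernel is \emph{limited} if $p(z_k^*)\to0$ for every weak$^*$ null sequence $\{z_k^*\}\subset X^*$.}
\end{Definition}

All kernels on a finite-dimensional space are limited. So is the subadditive kernel $\|u\|+\|u\|^{1/2}$ on any Banach space, since $p=0$ for it. The following lemma describes the convolution with the indicator function of a half-space.

\begin{Lemma}\label{half}
Let $\ph$ be subadditive or lower regular at $0$. Let $p(v^*)>2$, and put
\[
h(s):=\inf\{\ph(u)\mid\la-v^*,u\ra\ge s\},\quad s\in\R.
\]
Then $h=0$ on $(-\infty,0]$, and there is $r>0$ such that $h(t)\le h(s)+(t-s)/2$ for all $s\le t\le r$.
\end{Lemma}
{\bf Proof.} The function $h$ is nondecreasing and vanishes on $(-\infty,0]$. There are arbitrarily small $u$ with $\la-v^*,u\ra>2\ph(u)>0$, so $h(t)\to0$ as $t\downarrow0$.

If no suitable $r$ exists, we find $s_j<t_j$ with $0<t_j\to0$ and
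\[
h(s_j)-s_j/2<h(t_j)-t_j/2<\infty.
\]
Choose $a_j$ with $\la-v^*,a_j\ra\ge s_j$ and $\ph(a_j)-s_j/2<h(t_j)-t_j/2$. Then $\ph(a_j)<h(t_j)$, so $a_j$ lies in the half-space $E_j:=\{u\mid\la-v^*,u\ra\le t_j\}$. The function $\Psi:=\ph+v^*/2$ is bounded below on $E_j$, and
\[
\Psi(a_j)<h(t_j)-t_j/2\le\Psi(u)\quad\mbox{for all $u$ in the boundary of }E_j.
\]
Ekeland's principle on $E_j$, with $\eta=1/j$, therefore produces an interior point $u_j$ with $\Psi(u_j)\le\Psi(a_j)$ and $-v^*/2\in\hp_{1/j}\ph(u_j)$. Also,
\[
m\|u_j\|\le\ph(u_j)\le\Psi(u_j)+t_j/2<h(t_j)\to0.
\]
If $\ph$ is lower regular at $0$, it follows that $v^*/2\in-\partial\ph(0)=K$. If $\ph$ is subadditive, Proposition \ref{gauge}(i) gives $p(v^*/2)\le1$ as well. Both contradict $p(v^*)>2$. \h

\begin{Theorem}\label{kernel}
Let $X$ be any Banach space, and let $\ph$ be subadditive or lower regular at $0$. The following are equivalent:\\[1ex]
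{\rm\bf(i)} $\ph$ is limited.\\
{\rm\bf(ii)} Equality \eqref{E} holds for all $f$ and $\ox$ satisfying {\rm(L)}.\\
{\rm\bf(iii)} Equality \eqref{E} holds at $\ox=0$ for $f=\delta_\Omega$, for every closed set $\Omega\ni0$.\\[1ex]
If {\rm(i)} fails, then for every $a^*\ne0$ there is a closed set $\Omega\ni0$ with $a^*\in N(0;\Omega)\setminus\partial(\delta_\Omega\oplus\ph)(0)$.
\end{Theorem}
{\bf Proof.} Suppose that (i) and (L) hold, and let $x^*\in\partial f(\ox)\cap[-\partial\ph(0)]$. Being sublinear, $p$ is weak$^*$ sequentially continuous by (i). Hence $p(x^*)\le1$: this is clear in the lower regular case, and it follows by passing to the limit in Proposition \ref{gauge}(i) in the subadditive case. Take sequences as in \eqref{lim} for $g=f$. Then $p(x_k^*)\to p(x^*)\le1$, and the rescaling \eqref{rescale} shows that $x^*\in\partial_Kf(\ox)$. So (ii) follows from \eqref{sandwich}.

Clearly (ii) implies (iii). Since $m\B^*\subset-\partial\ph(0)$, the last assertion, applied with $0<\|a^*\|\le m$, shows that (iii) implies (i). It remains to prove that assertion. We construct $\Omega$ by removing from $X$ a sequence of small cylinders that accumulate at the origin.

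\emph{Step 1: the construction.} Fix $e\in X$ with $\la a^*,e\ra=1$. Since (i) fails, after passing to a subsequence and rescaling we have a weak$^*$ null sequence with $p(z_k^*)\ge3+\|a^*\|/m$. Put $v_k^*:=z_k^*+(1-\la z_k^*,e\ra)a^*$. After discarding finitely many terms,
\[
\la v_k^*,e\ra=1,\qquad p(v_k^*)>2,\qquad v_k^*\xrightarrow{w^*}a^*.
\]
Let $h_k$ be the function of Lemma \ref{half} for $v_k^*$. Put $b_k:=4^{-k}e$ and $R_k:=\|b_k\|/2$. The balls $\B(b_k;R_k)$ are pairwise disjoint and do not contain $0$. With $Qx:=x-\la a^*,x\ra e$, define the open sets
\[
G_k:=\{x\in X\mid\|Q(x-b_k)\|<r_k,\ \ 0<\la v_k^*,x-b_k\ra<r_k\}.
\]
Here $r_k>0$ is chosen so small that the conclusion of Lemma \ref{half} holds for $h_k$ with $r=r_k$, that $r_k\le mR_k/2$, and that $G_k\subset\B(b_k;R_k/2)$. The last requirement can be met because $z=Qz+\la v_k^*,z-Qz\ra e$ for all $z\in X$.

The set $\Omega:=X\setminus\bigcup_kG_k$ is closed and contains $0$. Near $b_k$ it coincides with the half-space $H_k:=\{x\mid\la v_k^*,x-b_k\ra\le0\}$. Hence $v_k^*\in\hp\delta_\Omega(b_k)$, and $a^*\in N(0;\Omega)$.

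\emph{Step 2: one cylinder.} We have $X\setminus G_k=H_k\cup A_k$, where
\[
A_k:=\{x\mid\|Q(x-b_k)\|\ge r_k\ \mbox{ or }\ \la v_k^*,x-b_k\ra\ge r_k\}.
\]
Therefore $T_k:=\delta_{X\setminus G_k}\oplus\ph$ is given by
\[
T_k(x)=\min\big\{h_k(\la v_k^*,x-b_k\ra),\ (\delta_{A_k}\oplus\ph)(x)\big\}.
\]
It vanishes outside $G_k$ and is at most $r_k/2$ on $G_k$. We claim that
\begin{equation}\label{slope}
T_k(x+te)\le T_k(x)+t/2\quad\mbox{for all }x\in X,\ t\ge0.
\end{equation}
This is trivial if $x+te\notin G_k$. Otherwise $\la v_k^*,x-b_k\ra+t<r_k$, so the first term of the minimum increases by at most $t/2$ when $x$ is replaced by $x+te$. The second term does not increase, because $Qe=0$ and $\la v_k^*,e\ra=1$ give $A_k+te\subset A_k$.

\emph{Step 3: all cylinders.} Let $T:=\delta_\Omega\oplus\ph$. Then $T\ge T_k$ for all $k$, and $T=0$ on $\Omega$. Let $x\in G_k$. If $\ph(u)<r_k$ and $x+u\notin G_k$, then $\|u\|<R_k/2$, and so $x+u\in\B(b_k;R_k)\setminus G_k\subset\Omega$. Since $T_k(x)<r_k$, this shows that $T(x)=T_k(x)$.

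Thus $T=\sup_kT_k$, and \eqref{slope} holds for $T$ too. It follows that $\la x^*,e\ra\le1/2+\ve\|e\|$ whenever $x^*\in\hp_\ve T(x)$. Hence $\la x^*,e\ra\le1/2$ for all $x^*\in\partial T(0)$, and $a^*\notin\partial T(0)$. \h

\begin{Corollary}
Let $F\subset X$ be closed, bounded and convex, with $0\in F$. The formula
\[
\partial T_F(\ox;\Omega)=N(\ox;\Omega)\cap\Big\{x^*\;\Big|\;\sup_{u\in F}\la-x^*,u\ra\le1\Big\}
\]
holds for all closed sets $\Omega$ and all $\ox\in\Omega$ if and only if $F$ is limited. In a separable or Asplund space, this means that $F$ is compact. If $0\in\inte F$, as for the distance function, it means that $\dim X<\infty$.
\end{Corollary}
{\bf Proof.} The gauge $\rho_F$ is a sublinear kernel, and the set in braces is $K$. Hence $p(x^*)=\sup_{u\in F}\la-x^*,u\ra$, so $\rho_F$ is limited exactly when $F$ is. Apply Theorem \ref{kernel} and the facts recalled in Section 2. \h

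Next we fix $f$ and let the kernel vary.

\begin{Theorem}\label{function}
Let $f$ be Lipschitz on $\dom f$ with constant $\ell\ge0$, and let $\ox\in\dom f$. The following are equivalent:\\[1ex]
{\rm\bf(i)} Equality \eqref{E} holds for every kernel that is lower regular at $0$ and coercive with a constant $m>\ell$.\\
{\rm\bf(ii)} Equality \eqref{E} holds for every equivalent norm $\ph$ that is coercive with a constant $m>\ell$.\\
{\rm\bf(iii)} $\partial f(\ox)=\partial^sf(\ox)\cup\bigcap_{\mu>\ell}\partial_{\mu\B^*}f(\ox)$.\\[1ex]
For $f=\delta_\Omega$ and $\ell=0$, condition {\rm(iii)} reads $N(\ox;\Omega)=\partial^s\delta_\Omega(\ox)$.
\end{Theorem}
{\bf Proof.} Assume (iii), and let $\ph$ be as in (i). By \eqref{strong} and $m\B^*\subset K$, every element of $\partial f(\ox)\cap K$ belongs to $\partial_Kf(\ox)$. So (i) follows from \eqref{sandwich}. Clearly (i) implies (ii).

Assume (ii). By Theorem \ref{banach}, $\partial f(\ox)\cap K=\partial_Kf(\ox)$ for all the norms in question. Let $x^*\in\partial f(\ox)$. If $\|x^*\|\le\ell$, the choice $\ph=\mu\|\cdot\|$ gives $x^*\in\partial_{\mu\B^*}f(\ox)$ for every $\mu>\ell$. If $\|x^*\|>\ell$, fix $m\in(\ell,\|x^*\|)$ and put
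\[
\ph(u):=\max\{m\|u\|,|\la x^*,u\ra|\}.
\]
Then $K$ is the convex hull of $m\B^*\cup[-x^*,x^*]$, so $x^*\in\partial_Kf(\ox)$. Thus \eqref{lim} holds for $g=f$ with
\[
x_k^*=(1-t_k)s_kx^*+t_ky_k^*,\qquad t_k\in[0,1],\quad|s_k|\le1,\quad\|y_k^*\|\le m.
\]
Choose a unit vector $e$ with $\alpha:=\la x^*,e\ra>m$. Then
\[
(1-t_k)(1-s_k)\alpha+t_k(\alpha-m)\le\la x^*-x_k^*,e\ra\to0.
\]
Hence $t_k\to0$ and $s_k\to1$, so $\|x_k^*-x^*\|\to0$ and $x^*\in\partial^sf(\ox)$. This proves (iii).

For $f=\delta_\Omega$ and $\ell=0$, the intersection in (iii) is $\{0\}$, which lies in $\partial^s\delta_\Omega(\ox)$. \h

Theorem \ref{kernel} removes positive homogeneity from the finite-dimensional case of \cite[Theorem 5.5]{NC}. In the lower regular case, the answer depends on the space.

\begin{Theorem}\label{groth}
For a Banach space $X$, the following are equivalent:\\[1ex]
{\rm\bf(i)} $X$ is a Grothendieck space.\\
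{\rm\bf(ii)} Every subadditive kernel on $X$ is lower regular at $0$.\\
{\rm\bf(iii)} Equality \eqref{E} holds whenever $\ph$ is subadditive, {\rm(L)} holds at $\ox$, and $\partial f(\ox)=\partial^sf(\ox)$.\\
{\rm\bf(iv)} Equality \eqref{E} holds whenever $\ph$ is subadditive and Lipschitz, and $f$ is the indicator function of a closed hyperplane through $\ox=0$.
\end{Theorem}
{\bf Proof.} Assume (i), let $\ph$ be subadditive, and let $x^*\in-\partial\ph(0)$. By Proposition \ref{gauge}(i), $x^*$ is the weak$^*$ limit of a sequence with $\limsup p(x_k^*)\le1$. This sequence converges weakly by (i). The continuous convex function $p$ is weakly lower semicontinuous, so $p(x^*)\le1$. This proves (ii). Corollary \ref{suff} shows that (ii) implies (iii), and (iv) is a special case of (iii).

Suppose that (i) fails. After passing to a subsequence and multiplying by bounded scalars, we find a weak$^*$ null sequence $\{z_k^*\}$ and $\xi\in X^{**}$ with $\xi(z_k^*)=1$ for all $k$. Put $a^*:=z_1^*$ and $v_k^*:=a^*-z_k^*$. Then
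\[
\xi(a^*)=1,\qquad\xi(v_k^*)=0,\qquad v_k^*\xrightarrow{w^*}a^*.
\]
The norm of $a^*$ on $Y_n:=\bigcap_{k\le n}\ker v_k^*$ equals the distance from $a^*$ to the span of $v_1^*,\dots,v_n^*$, which is at least $1/\|\xi\|$. So there are $y_n\in Y_n$ with $\la a^*,y_n\ra=1$ and $\|y_n\|\le2\|\xi\|$. Define
\[
\ph(u):=\frac{\|u\|}{4\|\xi\|}+\sup_{k\ge1}\min\Big\{|\la v_k^*,u\ra|,\frac1k\Big\}.
\]
This is a subadditive kernel, and it is Lipschitz because $\{v_k^*\}$ is bounded. For each $k$ we have $\ph(u)\ge|\la v_k^*,u\ra|$ near $0$. Hence $v_k^*\in K$, and so $a^*\in-\partial\ph(0)$. For $f:=\delta_{\ker a^*}$, we also have $a^*\in\partial f(0)$.

The function $T$ is invariant under translations by elements of $\ker a^*$. By \eqref{mod}, for all $x\in X$, $t\ge0$ and $n\ge1$,
\[
T(x+ty_1)=T(x+ty_n)\le T(x)+\ph(-ty_n)\le T(x)+\frac t2+\frac1{n+1}.
\]
Letting $n\to\infty$ gives $T(x+ty_1)\le T(x)+t/2$. As at the end of the proof of Theorem \ref{kernel}, it follows that $\la x^*,y_1\ra\le1/2$ for all $x^*\in\partial T(0)$. Therefore $a^*\notin\partial T(0)$, and (iv) fails. \h

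\end{document}
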